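# Satellite components and slow posterior contraction in over-fitted Gamma mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study shape-rate Gamma mixtures with $q$ redundant components, a symmetric Dirichlet$(\alpha)$ prior on the weights and a compact parameter rectangle. The truth is generic and interior, and the rectangle leaves room to raise one true shape by one. For $\alpha\ge1$ we determine the leading term of the log marginal likelihood and, apart from explicit ties, the exact exponent of posterior contraction. When $q>\alpha+4$, contraction is polynomially slower than $n^{-1/4}$. Under the uniform prior on the weights, the $W_2$ rate is $n^{-1/16+o(1)}$ for $6\le q\le14$. The cause is that the posterior creates "satellite" components, whose shapes exceed a true shape by an integer. For $\alpha<1$ we give two-sided bounds. They place the transition to root-$n$ emptying of the redundant components at $\alpha=1$ for $q\le5$, below $1$ for $q\ge6$, and at $1/2+\sqrt{5/(2q)}+O(1/q)$ for large $q$.

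*Key words and phrases.* Gamma mixtures, weak identifiability, posterior contraction, learning coefficient, Birkhoff interpolation.

## 1. Introduction

Mixtures of the densities $f(x|a,b)=b^ax^{a-1}e^{-bx}/\Gamma(a)$ are a standard Bayesian model for positive data [17]. Ho and Nguyen [6] traced their weak identifiability to the identity

$$\frac{\partial f}{\partial b}(x|a,b)=\frac ab\{f(x|a,b)-f(x|a+1,b)\}.\tag{1}$$

In the over-fitted setting they called a true mixing measure pathological if two atoms share a rate and have shapes differing by one or two. Since such measures form a null set, they described the family as almost strongly identifiable. For generic truths they bounded total variation below by a multiple of $W_2^2$, and deduced the rate $(\log n/n)^{1/4}$ for maximum likelihood [6, Proposition 5.2(a) and Theorem 3.2(a)].

Both results require the *fitted* shapes to stay away from the values at distance one or two from the *true* shapes. This constraint, retained in [7], cannot be imposed without knowledge of the truth. We show that without it the posterior can contract much more slowly, even when the data come from a single Gamma density. The fitted mixture creates the pathological configuration by itself, because that configuration has more prior mass than any other that fits the data.

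The closest Bayesian results assume strong identifiability. Nguyen [11] obtained the posterior rate $(\log n/n)^{1/4}$ in $W_2$. Rousseau and Mengersen [12] showed that redundant components are emptied when $\alpha$ is less than half the dimension of the component parameter, which here would mean $\alpha<1$. Their linear independence assumption involves the redundant atoms too, and (1) violates it.

For marginal likelihoods, the general theory is due to Watanabe [16]. Upper bounds on learning coefficients of mixtures appear in [3, 18], and normal location mixtures are studied in [1]. Wang and Yang [15] allow weak identifiability but analyze a variational approximation. Zhang and Zhang [19] recently solved the Gaussian polynomial system of [6] by quadrature and zero counting. We know of no earlier determination of the learning coefficient or the exact posterior rate for over-fitted Gamma mixtures.

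### 1.1. Main results

Let $\Theta=[\underline a,\overline a]\times[\underline b,\overline b]\subset(0,\infty)^2$ and $p_G=\int f(\cdot|a,b)\,dG$. The sample $X_1,\dots,X_n$ is i.i.d. from $p_{G_0}$, where $G_0=\sum_{i\le k_0}p_i^0\delta_{(a_i^0,b_i^0)}$ has positive weights. We fit $k=k_0+q$ components, with $q\ge1$. The following conditions hold throughout.

* **(C.1)** The weights have a Dirichlet$(\alpha,\dots,\alpha)$ prior. Independently, the atoms are i.i.d. with a density bounded away from zero and infinity on $\Theta$.
* **(C.2)** If $i\ne i'$ and $b_i^0=b_{i'}^0$, then $a_i^0-a_{i'}^0\notin\mathbb Z$.
* **(C.3)** The true atoms are interior to $\Theta$, and $a_i^0+1<\overline a$ for some $i$.

For integers $r\ge1$ define

$$B_r=\Big\lfloor\frac{r-1}2\Big\rfloor,\qquad K_r=\frac{(r-1)(r-2)}{2r}+\sum_{j=1}^{B_r}\Big(\frac12+\frac{\alpha-j}r\Big),\qquad \rho_r=\frac q2+\frac qr+K_r,$$

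and put

$$\rho=\min_{r\ge2}\rho_r,\qquad 2\lambda=3k_0-1+\min(q\alpha,\rho),\qquad N=\max_i\lfloor\overline a-a_i^0\rfloor.$$

A statement containing $o(1)$ terms holds *a posteriori* if, for every $\zeta>0$, the posterior probability that it holds with those terms bounded by $\zeta$ tends to one in probability.

**Theorem 1.1 (Posterior contraction).** *Assume (C.1)–(C.3), that $\alpha\ge1$ or $N=1$, and that $\rho<q\alpha$.*

(a) *Let $r_-$ and $r_+$ be the smallest and largest minimizers of $\rho_r$. A posteriori,*

$$n^{-1/(2r_-)+o(1)}\le W_1(G,G_0)\le n^{-1/(2r_+)+o(1)}.$$

(b) *Suppose that the minimizer $r$ is unique and $r\ge3$. For each $s\ge1$, a posteriori,*

$$W_s(G,G_0)=n^{-1/(2rs)+o(1)}.$$

*Moreover, a posteriori there is an index $i$ such that:*

* *$q+1-B_r$ atoms are within $o(1)$ of $(a_i^0,b_i^0)$ and have weights $n^{o(1)}$;*
* *one atom is within $o(1)$ of each other true atom;*
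* *the remaining $B_r$ atoms are within $o(1)$ of points $(a_i^0+m_j,b_i^0)$, with integers $m_j\ge1$, and have weights $n^{-m_j/(2r)+o(1)}$.*

*At least one $m_j$ equals $1$, and all do if $\alpha\ne1$.*

For fixed $\alpha$, the minimizers are $\sqrt{8q/5}+O(1)$. For $\alpha=1$ the first cases are as follows, with factors $n^{o(1)}$ omitted.

| $q$ | $r$ | satellites | $W_1$ | $W_2$ | $\rho$ |
|---|---|---|---|---|---|
| 6–14 | 4 | 1 | $n^{-1/8}$ | $n^{-1/16}$ | $3q/4+5/4$ |
| 16–29 | 6 | 2 | $n^{-1/12}$ | $n^{-1/24}$ | $2q/3+5/2$ |
| 31–49 | 8 | 3 | $n^{-1/16}$ | $n^{-1/32}$ | $5q/8+15/4$ |

These rates hold at each fixed truth satisfying our conditions. In particular, no polynomial posterior rate is valid for all amounts of over-fitting.

### 1.2. Results for the marginal likelihood and for emptying

Write $\Pi$ for the prior, and set

$$Z_n=\int\prod_{i\le n}\frac{p_G}{p_{G_0}}(X_i)\,d\Pi(G),\qquad \eta=\frac{(1-\alpha)_+(N-1)}2.$$

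Regard $\rho$ and $\eta$ as functions of $\alpha$. Let $\alpha_+$ solve $q\alpha=\rho$. Let $\alpha_-$ be the largest $\alpha\ge1/2$ with $q\alpha\le\rho-\eta$, or $1/2$ if there is none.

**Theorem 1.2 (Learning coefficient).** *Assume (C.1)–(C.3). If $\alpha\ge1$, or $\alpha\le\alpha_-$, or $N=1$, then $-\log Z_n/\log n\to\lambda$ in probability. In all cases,*

$$\lambda-\eta/2-o_P(1)\le-\log Z_n/\log n\le\lambda+o_P(1).$$

Emptying and ordinary merging give the upper bound $\{3k_0-1+q\min(\alpha,1)\}/2$ for this coefficient. For $\alpha\ge1$, that bound is attained exactly when $q\le\alpha+4$.

**Theorem 1.3 (Emptying).** *Assume (C.1)–(C.3), and let $p_{\rm extra}$ be the sum of the $q$ smallest weights.*

(a) *If $\alpha<\alpha_-$, then $p_{\rm extra}+W_1(G,G_0)\le n^{-1/2+o(1)}$ a posteriori.*

(b) *If $\alpha>\alpha_+$, then $p_{\rm extra}\ge n^{-(1-\theta)/2+o(1)}$ a posteriori, where $\theta=(q\alpha-\rho)/(q\alpha-q/2)>0$.*

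(c) *For $q\le5$, $\alpha_-=\alpha_+=1$. For $q\ge6$, $\alpha_+<1$. If $N=1$, then $\alpha_-=\alpha_+$. For fixed $N$,*

$$\alpha_\pm=\frac12+\sqrt{\frac5{2q}}+O(1/q).$$

*Practical implications.* A satellite is well separated from all true atoms, and its weight can be as large as $n^{-1/8+o(1)}$ with six redundant components. A rule that merges nearby atoms and discards weights of order $n^{-1/2}$ would report it as a subpopulation. Under our conditions, any $\alpha<1/2$ prevents this for every $q$.

*Paper organization.* Section 2 derives the theorems from three propositions. Section 3 proves two interpolation lemmas, and Section 4 proves the propositions.

*Notation.* $W_s$ is the Wasserstein distance of order $s$ on $\Theta$. Constants in $\lesssim$ and $\asymp$ may depend on $G_0$, $\Theta$, the prior and fixed integer indices. We write $A\ll A'$ if $A/A'\to0$. Throughout, $y=\log x$ and $\beta=\alpha-1/2$.

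## 2. Proof of main results

### 2.1. On the order $r$

Summation gives

$$\rho_r=\frac{q+\alpha}2+\frac{q+\chi_r}r+\frac{5r}8-\frac74,\qquad \chi_r=\begin{cases}1-\alpha,&r\text{ even},\\ 9/8-\alpha/2,&r\text{ odd}.\end{cases}$$

Hence $\rho=q/2+\sqrt{5q/2}+O(1)$, uniformly for bounded $\alpha$. For odd $r\ge3$,

$$\rho_r=\frac{r-1}{2r}\rho_{r-1}+\frac{r+1}{2r}\rho_{r+1}+\frac{\alpha-1}{2r}.$$

For $\alpha\ge1$, it follows that $\rho_2=q$ is minimal exactly when $q\le\alpha+4$. An even $r\ge4$ is the unique minimizer exactly when

$$5r(r-2)/8<q+1-\alpha<5r(r+2)/8.$$

Each $\rho_r$ has slope less than $1/2$ in $\alpha$, so $q\alpha-\rho$ is strictly increasing. It is negative at $\alpha=1/2$ and nonnegative at $\alpha=1$, where it vanishes exactly when $q\le5$. Thus $1/2\le\alpha_-\le\alpha_+\le1$. Since $\eta(1)=0$ and $0\le\eta\le(N-1)/4$ on $[1/2,1]$, Theorem 1.3(c) follows.

### 2.2. Discussion of conditions

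Condition (C.2) removes only a null set, and it is empty when $k_0=1$. Condition (C.3) makes a satellite available to the prior.

Our results concern exponents, and we do not determine logarithmic factors. When $N\ge2$ and $\alpha_-<\alpha<1$, we obtain only the stated bounds. We make no claim about pathological truths or the unconstrained maximum likelihood estimator.

### 2.3. Sharp bounds on prior mass

A *configuration* $G$ consists of $k$ atoms in $\Theta$ with positive weights of total at most $2$. Give configurations the measure $d\mu=\prod_jp_j^{\alpha-1}dp_j\,da_j\,db_j$. For a set $A$ of configurations of mass one, polar coordinates give

$$\mu\{vG:G\in A,\ |v-1|\le\varepsilon\}\asymp\varepsilon\,\Pi(A).\tag{2}$$

Let $\mathbb L$ be the set of points $(a_i^0+m,b_i^0)\in\Theta$ with integer $m\ge0$. Label each fitted atom by a nearest point of $\mathbb L$, using a fixed rule for ties. If atom $j$ has label $(a_i^0+m_j,b_i^0)$, it belongs to *group* $i$ and has *level* $m_j$. It is a *satellite* if $m_j\ge1$. Write

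$$u_j=a_j-a_i^0-m_j,\qquad t_j=b_i^0-b_j,\qquad p_jf(x|a_j,b_j)=f(x|a_i^0,b_i^0)\,c_jx^{m_j}e^{t_jx+u_jy}.$$

The ratio $c_j/p_j$ is a smooth positive function of the atom, so $d\mu\asymp\prod_jc_j^{\alpha-1}dc_j\,du_j\,dt_j$.

Let $H_{lj}=t_j^{l-m_j}/(l-m_j)!$ for $l\ge m_j$, and $H_{lj}=0$ otherwise. Within group $i$, define

$$M_l=\sum_jc_jH_{lj}-p_i^01_{\{l=0\}},\qquad M_l^*=\sum_jc_ju_jH_{lj}.$$

With $g_i=\sum_lM_lx^l$ and $g_i^*=\sum_lM_l^*x^l$, we have

$$p_G-p_{G_0}=\sum_if(\cdot|a_i^0,b_i^0)\Big\{g_i+yg_i^*+\sum_{j\text{ in group }i}c_jx^{m_j}e^{t_jx}(e^{u_jy}-1-u_jy)\Big\}.\tag{3}$$

Both $g_i$ and $g_i^*$ solve a monic constant-coefficient differential equation of order $L=k(N+1)+1$, whose characteristic roots are among $0$ and the $t_j$.

Let $D(G)$ be the maximum, over groups and $l<L$, of $|M_l|$, $|M_l^*|$ and $\sum_jc_ju_j^2$. The differential equation gives $|M_l|\lesssim D(G)$ for every fixed $l$. Put $\Delta(G)=\sup_x|\int_0^x(p_G-p_{G_0})|$.

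**Proposition 2.1.** *For all configurations, $D(G)\lesssim\Delta(G)$.*

**Proposition 2.2.** *There is $C$ such that, for small $\varepsilon$,*

$$\Pi\Big(\int(p_G-p_{G_0})^2/p_G\le C\varepsilon^2\Big)\gtrsim\varepsilon^{2\lambda}.$$

For the converse, define within each group

$$S_l=\varepsilon\vee\max_jc_j|H_{lj}|,\qquad T_j=|t_j|\vee\frac{S_{m_j+1}}{S_{m_j}}.$$

Along a sequence $\varepsilon\to0$, define exponents by

$$S_l=\varepsilon^{1-\psi(l)+o(1)},\qquad c_j\vee\varepsilon=\varepsilon^{1-w_j+o(1)},\qquad T_j=\varepsilon^{\sigma_j+o(1)}.$$

Extend $\psi$ linearly between integers.

**Proposition 2.3.** *Let $A_\varepsilon$ be nonempty measurable sets on which $D(G)\lesssim\varepsilon$, for a sequence $\varepsilon\to0$. Along a subsequence there are points of $A_\varepsilon$ with fixed labels whose exponents exist and satisfy the following.*

(a) *In each group, $\psi$ is convex, $\psi(0)=1$, and $\psi=0$ on $[2k,\infty)$. Also $0\le w_j\le1$, $\sigma_j\ge0$, and*

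$$w_j-(x-m_j)\sigma_j\le\psi(x)\qquad(x\ge0).\tag{4}$$

*Each group has a component of level zero with $c_j\asymp1$. Call one such component principal, and call the others extra.*

(b) *In each group one can select $B\ge0$ satellites, numbered $1,\dots,B$, such that $\psi(2B+2)=0$, $m_j\le2j$, and equality holds in (4) at $x=2j$. If $B\ge1$, then $m_1=1$.*

(c) *We have $\mu(A_\varepsilon)\le\varepsilon^{3k_0+E+o(1)}$, where $E$ is the sum over groups of*

$$\sum_{l\ge2}\psi(l)+\sum_{j\ \rm extra}(\alpha-\beta w_j+\sigma_j)+\Big[\sum_{j=1}^B\Big(\frac{w_j}2-(j-1)\sigma_j\Big)\Big]_+.\tag{5}$$

### 2.4. Proof of Theorems 1.1–1.3

*Step 1: reduction to prior mass.* Restrict $Z_n$ to the set in Proposition 2.2 with $\varepsilon=n^{-1/2}$, and apply Jensen's inequality as in [5, Lemma 8.1]. On that set the log likelihood ratio of the sample has bounded mean and variance, since $\log v\le v-1$ and $\log^2v\le(v-1)^2/v$. Therefore

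$$\log Z_n\ge-\lambda\log n-O_P(1).\tag{6}$$

Now put $\varepsilon=n^{-1/2}\log n$. Let $\mathcal E_n$ be the event that the empirical distribution function is uniformly within $\varepsilon/2$ of the true one. The Dvoretzky–Kiefer–Wolfowitz inequality, $P(\|F_n-F\|_\infty>v)\le2e^{-2nv^2}$ [10], gives $P_{G_0}(\mathcal E_n)\to1$. Applying it under $G$ when $\Delta(G)>\varepsilon$, we get for every $A$

$$\mathbb E_{G_0}\Big[1_{\mathcal E_n}\int_A\prod_i\frac{p_G}{p_{G_0}}(X_i)\,d\Pi\Big]\le\Pi(A\cap\{\Delta\le\varepsilon\})+2e^{-(\log n)^2/2}.\tag{7}$$

Combine (2), (7) and Propositions 2.1 and 2.3. If all possible exponents satisfy $E\ge E_*$, then

$$-\log Z_n/\log n\ge(3k_0-1+E_*)/2-o_P(1).$$

Also, a statement holds a posteriori if it holds along every sequence in Proposition 2.3 with

$$E\le\min(q\alpha,\rho).\tag{8}$$

To see this, let $A_n$ be the set where the statement fails by a fixed tolerance. If $\Pi(A_n\cap\{\Delta\le\varepsilon\})\ge\varepsilon^{2\lambda+o(1)}$ along a subsequence, Proposition 2.3 supplies points that satisfy (8) and whose normalizations lie in $A_n$. This is impossible. The prior mass is therefore at most $\varepsilon^{2\lambda+\zeta}$ for some $\zeta>0$ and all large $n$, and (6) and (7) show that the posterior mass of $A_n$ vanishes.

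*Step 2: minimizing the exponent.* Suppose $\beta>0$, and consider a group with $q_i$ extra components. By convexity,

$$\psi(x)=\sum_{r\ge1}\pi_r(1-x/r)_+,\qquad \pi_r\ge0,\qquad\sum_r\pi_r=1.$$

Inequality (4) at $x=1/\beta$ gives

$$\alpha-\beta w_j+\sigma_j\ge\sum_r\pi_r\min\Big(\alpha,\frac12+\frac1r\Big)+\beta m_j\sigma_j.\tag{9}$$

For an unselected component, discard the last term. For a selected satellite, the line in (4) supports $\psi$ at $2j$. Hence

$$\sum_{r>2j}\frac{\pi_r}r\le\sigma_j\le\sum_{r\ge2j}\frac{\pi_r}r,\tag{10}$$

$$\beta m_j\sigma_j+\frac{w_j}2-(j-1)\sigma_j=\frac{\psi(2j)}2+\alpha\sigma_j+(\alpha-1)(m_j-1)\sigma_j.\tag{11}$$

If $\pi_r>0$, then $r\le2B+2$, so $B_r\le B$. The lower bound in (10) therefore gives

$$\sum_{l\ge2}\psi(l)+\sum_{j\le B}\Big(\frac{\psi(2j)}2+\alpha\sigma_j\Big)\ge\sum_r\pi_rK_r.$$

The last term of (11) is nonnegative when $\eta=0$. Otherwise, by (10), its sum over $j$ is at least

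$$-\sum_r\pi_r\,\frac{1-\alpha}r\sum_{j\le\min(B,r/2)}(m_j-1).$$

The loss multiplying $\pi_r$ is at most $\eta$. It is zero for $r\le3$, because $m_1=1$. For $r\ge4$ it is at most $r/8\le K_r$, because $m_j\le2j$. Thus, in every case, $K_r$ may be replaced by $(K_r-\eta)_+$.

Put $C_r=q\min(\alpha,1/2+1/r)+(K_r-\eta)_+$. Summing over groups yields

$$E\ge\sum_i\sum_r\pi_r^{(i)}\Big\{\frac{q_i}qC_r+\Big(1-\frac{q_i}q\Big)(K_r-\eta)_+\Big\}\ge\min(q\alpha,\rho-\eta).\tag{12}$$

For $r=1$ we used $C_1\ge C_2$.

*Step 3: marginal likelihood and emptying.* Hold the exponents fixed and regard $E$ as a function of $\alpha$. We have $E(\alpha_-)\ge q\alpha_-$, by (12) if $\alpha_->1/2$ and directly from (5) otherwise. Hence, for $\alpha\le\alpha_-$,

$$E(\alpha)\ge q\alpha+(\alpha_--\alpha)\sum_{j\ \rm extra}w_j.\tag{13}$$

Inequalities (6), (12) and (13) prove Theorem 1.2.

If $\alpha<\alpha_-$, then (8) and (13) force every extra weight to be at most $\varepsilon^{1+o(1)}$. The bounds on $M_0,M_1,M_0^*$ then put each principal weight and atom within $\varepsilon^{1+o(1)}$ of its true value. This proves Theorem 1.3(a).

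If $\alpha>\alpha_+$, then (5) and (8) give $\rho\ge q\alpha-\beta\sum_{j\ \rm extra}w_j$. Some extra component has $w_j\ge\theta$. At least $k_0+1$ weights are then at least $\varepsilon^{1-\theta+o(1)}$, which proves Theorem 1.3(b).

*Step 4: contraction.* Assume $\eta=0$ and $\rho<q\alpha$. Then $C_r=\rho$ exactly at the minimizers of $\rho_r$. Under (8), equality holds throughout (12). So in each group with $q_i>0$, the measure $\pi$ is supported on these minimizers, and

$$S_1=\varepsilon^{\sum_r\pi_r/r+o(1)}.$$

In a group with $q_i=0$, the bound on $M_1$ gives $S_1\asymp\varepsilon$.

Satellites stay a fixed distance from the true support, and a level-zero atom is at distance at least $|t_j|$ from it. Thus $W_1+\varepsilon\gtrsim\max_iS_1^{(i)}$.

Conversely, the bounds on $M_1,\dots,M_N$ show successively that every satellite weight is $O(S_1)$. Move all atoms of each group to its true atom. The cost of this move and the remaining discrepancy in mass are both $O(S_1+\varepsilon^{1/2})$, by the bounds on $M_0$ and $\sum_jc_ju_j^2$. This proves Theorem 1.1(a).

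Suppose the minimizer $r\ge3$ is unique. Since $K_r>0$, equality in (12) puts all extra components in one group, where $\psi(x)=(1-x/r)_+$. Also $1/\beta<r$, because $\rho_r<q\alpha$. Equality in (9) makes each extra component's line touch $\psi$ in the interior of $[0,r]$. Hence

$$\sigma_j=1/r,\qquad w_j=1-m_j/r.$$

The discarded terms must vanish, so unselected components have level zero. Equality in the lower bound of (10) gives $2j<r$ for each selected satellite, so $B=B_r$. The last term of (11) must also vanish, which gives $m_j=1$ if $\alpha\ne1$.

Since $m_j\le2j<r$, every extra component has $w_j>0$. Hence $u_j\to0$, and $t_j\to0$ because $\sigma_j>0$. The principal atoms converge as well. Finally, satellite 1 gives $W_s^s\ge\varepsilon^{1/r+o(1)}$, while compactness gives $W_s^s\lesssim W_1$. This proves Theorem 1.1(b). ∎

## 3. Gamma mixtures and Birkhoff interpolation

The coefficient $H_{lj}$ is the $m_j$th derivative of $z^l/l!$ at $t_j$. Cancellation among Gamma densities is therefore a linear relation among derivative evaluations. A *node* $(z,m)\in\mathbb R\times\mathbb Z_{\ge0}$ stands for the functional $P\mapsto P^{(m)}(z)$, and $m$ is its order. We use the following case of a classical result.

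**Theorem 3.1 (Atkinson and Sharma [2]; see also [9, Chapter 1]).** *Suppose that $d$ distinct nodes can be listed so that the $i$th has order at most $i-1$. Suppose also that, at each point, every maximal run of consecutive orders starts at zero or has even length. Then arbitrary values at these nodes are attained by a unique polynomial of degree less than $d$.*

We apply it by completing nodes to pairs, a device also used in [4]. Fix $l_0\ge0$ and a finite set of nodes in which those at the origin have order greater than $l_0$. At each point, cover the lowest uncovered node $(z,m)$ by the pair $\{(z,m),(z,m+1)\}$, and repeat.

Sort the pairs by their starting orders $\nu_1\le\nu_2\le\cdots$. Let $h$ be maximal such that $\nu_i\le l_0+2(i-1)$ for all $i\le h$, and call the first $h$ pairs *leading*. All nodes outside the leading pairs have order greater than $l_0+2h$. Theorem 3.1 gives two facts.

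* **(I)** Arbitrary values on the leading pairs are attained by a unique polynomial divisible by $z^{l_0}$ and of degree less than $l_0+2h$. The same holds for the first $h'\le h$ pairs, with $h'$ in place of $h$.
* **(II)** If degree $l_0+2h$ is allowed, existence and uniqueness hold with one further node. This may be $(0,l_0)$, or any $(z,0)$ with $z\neq0$ that is not already in a leading pair.

In both lemmas below, $\Lambda(P)=\sum_j\omega_jP^{(m_j)}(z_j)$ is a finite sum with all $\omega_j>0$.

**Lemma 3.1.** *Let $l_0<l_1$. Suppose that $\Lambda(z^l)=0$ for $l_0<l\le l_1$, and that some node has $z_j\ne0$ and $m_j\le l_0$. If $P\in\operatorname{span}(z^{l_0},\dots,z^{l_1})$ satisfies $P^{(m_j)}(z_j)=P^{(m_j+1)}(z_j)=0$ for all $j$, then $P=0$.*

*Proof.* Discard the nodes at the origin of order at most $l_0$, and cover the others by pairs. Then $h\ge1$.

Suppose $l_0+2h\le l_1$. By (II), there is $Q$ divisible by $z^{l_0+1}$, of degree at most $l_0+2h$, with value $1$ at every node of the leading pairs. Then $\Lambda(Q)>0$, contrary to the hypothesis. Hence $l_0+2h>l_1$. Since $P$ vanishes on the leading pairs, (I) gives $P=0$. ∎

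**Lemma 3.2.** *Let $0\le d<d'$, $l_0=2d+2$ and $l_1=2d'$. Suppose that $\Lambda(z^l)\le0$ for $l\in\{l_0,l_1\}$ and $\Lambda(z^l)=0$ for $l_0<l<l_1$. Suppose also that some node has $z_j\ne0$ and $1\le m_j<l_0$.*

*Then one can select nodes, numbered $d+1,\dots,d'$, that are linearly independent on $\operatorname{span}(z^{l_0},\dots,z^{l_1+1})$ and satisfy $1\le m_j\le2j$ and $m_{d+1}<l_0$.*

*Proof.* Discarding nodes at the origin of order at most $l_0$ preserves the hypotheses. This time, cover only the nodes of positive order. Again $h\ge1$.

Suppose $l_0+2h\le l_1$. Use (II) to choose $P$ that vanishes on the leading pairs and has $P^{(l_0)}(0)=1$. By (I), its degree is exactly $l_0+2h$. By (II), it has no nonzero real root. Since $l_0$ is even, $P$ is positive away from the origin, and its leading coefficient is positive.

By (I), choose $Q$ with value $1$ on the leading pairs. For small $\xi>0$, every node contributes nonnegatively to $\Lambda(P+\xi Q)$, and those in leading pairs contribute positively. But $P+\xi Q$ is a combination of $z^{l_0},\dots,z^{l_0+2h}$ with positive first and last coefficients. The hypotheses then give $\Lambda(P+\xi Q)\le0$, a contradiction.

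Thus $h\ge d'-d$. Select the starting nodes of the first $d'-d$ pairs and apply (I). ∎

## 4. Proofs of the propositions

### 4.1. Proof of Proposition 2.1

We use a limiting argument of the kind in [6]. Suppose $\Delta/D\to0$ along a sequence. We may assume that the labels are fixed and the atoms converge. Call an atom *stray* if its limit is not its label. Its limit is then outside $\mathbb L$.

Let $\widetilde D$ be the maximum of the total stray weight and the value of $D$ computed without stray atoms. Then $D\lesssim\widetilde D$. Apply (3) to the other atoms, add the stray densities, and divide by $\widetilde D$. Along a subsequence, the terms converge locally uniformly on $(0,\infty)$ as follows.

* The functions $g_i/\widetilde D$ and $g_i^*/\widetilde D$ have bounded initial data, and the characteristic roots of their differential equations tend to zero. They converge to polynomials with coefficients $\lim M_l/\widetilde D$ and $\lim M_l^*/\widetilde D$, $l<L$.
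* The last sum in (3) converges to $\frac12y^2\sum_j\lim(c_ju_j^2/\widetilde D)x^{m_j}$.
* The stray part converges to a nonnegative combination of Gamma densities with parameters outside $\mathbb L$.

By (C.2) and the definition of $\widetilde D$, the limit is a nontrivial combination of distinct functions $x^{a-1}(\log x)^he^{-bx}$. These have distinct orders of growth at infinity, so the limit is nonzero. Yet $\Delta/\widetilde D\to0$ makes its integral vanish on every compact interval, a contradiction. ∎

### 4.2. Proof of Proposition 2.2

*Step 1: a positive quadrature formula.* Let $r$ minimize $\rho_r$, and put $B=B_r$. The inequality $\rho_r\le\rho_2$ gives $q\ge r-1$ if $r\ge3$. In every case $q\ge B+1$. Define

$$\vartheta_B=\min_{Q\ne0,\ \deg Q\le B}\frac{\int_{-1}^0Q^2}{\int_0^1Q^2}>0,\qquad \mathcal I(Q)=\int_{-1}^0Q-\vartheta_B\int_0^1Q.$$

Suppose $B\ge1$. Multiplying $Q$ by $1+z$ strictly decreases the ratio. Hence the form $\mathcal I(Q^2)$ is positive definite in degrees below $B$. It is positive semidefinite in degrees up to $B$, with a null vector $Q_0$ of degree $B$.

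Thus $Q_0$ is the $B$th orthogonal polynomial of $\mathcal I$. Gaussian quadrature at its distinct real roots $z_1,\dots,z_B$ has positive weights $\omega_j$ and is exact in degree $2B-1$. It is also exact for $Q_0^2$, and hence in degree $2B$. Applying it to $P'$ gives

$$P(-1)+\vartheta_BP(1)+\sum_{j=1}^B\omega_jP'(z_j)=(1+\vartheta_B)P(0),\qquad\deg P\le2B+1.\tag{14}$$

This also holds for $B=0$, with $Q_0=1$.

*Step 2: a set of configurations.* Choose $i$ with $a_i^0+1<\overline a$. Rescale (14) so that the coefficient on the right is $p_i^0$. Split the weight at $-1$ into $q-B$ positive parts. We obtain $q+1$ weighted nodes $(\omega_j,z_j,m_j)$, of which $B$ have order one and the rest order zero.

Let $T=\varepsilon^{1/r}$. For $(\omega,z)$ near this point, put $c_j=T^{m_j}\omega_j$ and $t_j=Tz_j$. The polynomial map $(M_l/T^l)_{l<r}$ does not depend on $T$, and it vanishes at the point.

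It is a submersion there. Indeed, a dependence among its gradients is a polynomial $P$ of degree at most $2B+1$ such that $P(-1)=P(1)=0$ and $P'$ is a constant multiple of $Q_0^2$. This forces $P=0$. The conditions $|M_l|\le\varepsilon$, $l<r$, therefore hold on a set of $(\omega,z)$-volume $\gtrsim\prod_{l<r}\varepsilon T^{-l}$.

Next require $|u_j|\le\varepsilon^{1/2}$ for all $j$, and $|M_l^*|\le\varepsilon$ for $l\le B$. The linear map $u\mapsto(M_l^*/T^l)_{l\le B}$ has full rank, uniformly near the point. This is because a polynomial of degree at most $B$ is determined by one value and its derivative at $B$ points. Since $B<r/2$, the $u$-volume is

$$\gtrsim\varepsilon^{(q+1)/2}\prod_{l=0}^B\varepsilon^{1/2}T^{-l}.$$

Give each other group one component within $\varepsilon$ of its true weight and atom. The resulting set has $\mu$-measure at least a constant times

$$\varepsilon^{3(k_0-1)}\,T^{\alpha B+q+1}\,\varepsilon^{(q+1)/2}\prod_{l=0}^{r-1}\varepsilon T^{-l}\prod_{l=0}^B\varepsilon^{1/2}T^{-l}=\varepsilon^{3k_0+\rho_r}.$$

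A second set has measure $\gtrsim\varepsilon^{3k_0+q\alpha}$. In it, $k_0$ components are within $\varepsilon$ of the truth. The other $q$ have weights at most $\varepsilon$ and atoms in a small fixed neighborhood of a true atom.

*Step 3: density bounds.* Fix $0<\xi<\min(\underline a,\underline b)/3$. Taylor's theorem in (3), together with $T^r=\varepsilon$ and $\varepsilon^{1/2}T^{B+1}\le\varepsilon$, gives on the first set

$$|p_G-p_{G_0}|\lesssim\varepsilon\,p_{G_0}e^{\xi(x+|y|)},\qquad p_G\gtrsim p_{G_0}e^{-\xi(x+|y|)}.$$

The same bounds hold on the second set if the fixed neighborhood is small enough. Hence $G$ has mass $1+O(\varepsilon)$, and the bounds survive normalization. They imply $\int(p_G-p_{G_0})^2/p_G\lesssim\varepsilon^2$. Now apply (2). ∎

### 4.3. Proof of Proposition 2.3

The decomposition by scales follows the idea of the Newton polyhedron method [8, 13]. The main work is to prove nondegeneracy at all scales.

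*Step 1: choice of points.* Partition the configurations by their labels and by the dyadic sizes of the $c_j$, the $|t_j|$, and the absolute values of all minors of each group's Jacobian

$$(\partial M_l/\partial c_j,\ \partial M_l/\partial t_j)_{l<L}.$$

Put all sizes below $\varepsilon^{2k^2}$ in one bin. There are $\varepsilon^{o(1)}$ cells. Choose a cell meeting $A_\varepsilon$ whose intersection with it has largest measure, and choose a point in that intersection.

We pass to subsequences freely. In particular, labels are fixed, and all ratios and exponents below converge, possibly to infinity. It suffices to treat one group at a time.

*Step 2: convexity.* The bound on $M_0$ gives a principal component and $S_0\asymp1$. For $l\ge1$, components of level $l$ contribute positively to $M_l=O(\varepsilon)$. Therefore

$$S_l\asymp\varepsilon\vee\max_{j:\,m_j<l}c_j|H_{lj}|.\tag{15}$$

It follows that $S_l\lesssim S_{l-1}$ and $S_l^2\lesssim S_{l-1}S_{l+1}$. So the ratios $S_{l+1}/S_l$ are nondecreasing up to constants, and $\varepsilon\lesssim T_j\lesssim1$. From the definition of $T_j$ and $c_j\vee\varepsilon\le S_{m_j}$, we get

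$$(c_j\vee\varepsilon)T_j^{l-m_j}\lesssim S_l\qquad\text{for every }l\ge0.\tag{16}$$

This proves (a), except for $\psi(2k)=0$, which is proved in Step 4.

*Step 3: classes.* Put $Y_j(l)=c_jT_j^{l-m_j}$. Call $j$ *active* if $Y_j(l)\asymp S_l$ for some $l$. Divide the active components into *classes* according to $T_j\asymp T_{j'}$. By (16), the sequences $Y_j$ within a class are comparable.

Take the scale $T$ and sequence $Y$ of one representative. The *window* of the class is $\{l:Y(l)\asymp S_l\}$, which is an interval by Step 2. If two classes have scales $T\ll T'$, then every index in the first window is at most every index in the second. This follows by comparing $Y/Y'$ at the two indices.

For $j$ in a class, define

$$z_j=\lim t_j/T,\qquad\omega_j=\lim c_jT^{-m_j}/Y(0)>0,\qquad\gamma_l=\lim Y(l)/S_l.$$

Thus $\gamma_l>0$ exactly on the window. Let $\Lambda$ be the functional of Section 3 for these weighted nodes. Then

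$$v_{lj}:=\lim\frac{c_j}{S_l}\frac{\partial M_l}{\partial c_j}=\gamma_l\omega_j\Big(\frac{z^l}{l!}\Big)^{(m_j)}(z_j).$$

The limit $v'_{lj}$ of $T_jS_l^{-1}\partial M_l/\partial t_j$ is the same expression with derivative order $m_j+1$, multiplied by $\lim T_j/T>0$. Both limits vanish for inactive components.

Say that a class is *present* in row $l$ if one of its entries $v_{lj}$ is nonzero. If $l\ge1$ and $S_l\gg\varepsilon$, then (15) and $M_l=O(\varepsilon)$ give

$$\sum_jv_{lj}=0,\qquad\text{and }v_{lj}\ne0\text{ for some }j\text{ with }m_j<l,\ z_j\ne0.\tag{17}$$

*Step 4: full rank.* Suppose $S_R\gg\varepsilon$. We show that rows $0,\dots,R$ of $(v,v')$ are independent. Otherwise, let $(\xi_l)$ be a dependence with last nonzero entry $\xi_{l_1}$.

Among the classes present in row $l_1$, take the one of largest scale. Let $l_0$ be the left end of its window. The nonzero polynomial

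$$P(z)=\sum_{l=l_0}^{l_1}\xi_l\gamma_lz^l/l!$$

satisfies $P^{(m_j)}(z_j)=P^{(m_j+1)}(z_j)=0$ throughout the class.

If $l_0=l_1$, this contradicts presence in row $l_1$. If $l_0<l_1$, the ordering of windows and our choice of class show that no other class is present in rows $l_0+1,\dots,l_1$. Then (17) supplies both hypotheses of Lemma 3.1, so $P=0$, again a contradiction.

There are at most $2k$ columns, so $R<2k$. This completes (a). From now on, $R$ is the largest index with $S_R\gg\varepsilon$.

*Step 5: selection of satellites.* Put $B=\lfloor R/2\rfloor$. By (17), each row $2,4,\dots,2B$ can be assigned to a class that is present there and whose entries in that row have nonpositive sum. By the ordering of windows, the classes that are used receive consecutive blocks of even rows, in order of increasing scale.

Consider a class with block $2d+2,\dots,2d'$. No other class is present strictly between these two rows. So its functional vanishes on the intermediate powers and is nonpositive on the two end powers.

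In row $2d+2$ the class has a negative entry. The corresponding node has $z_j\ne0$ and odd order less than $2d+2$. Lemma 3.2 now selects satellites $d+1,\dots,d'$ from this class. Doing this for every block proves (b).

*Step 6: a determinant bound.* We show that some $B\times B$ minor of the selected columns of $H$ has absolute value

$$\gtrsim\prod_{j=1}^BT_j^{j-1}.\tag{18}$$

The degree count for Wronskians used below is a classical device; compare [14].

Let $V_d$ be the span of $x^{m_j}e^{t_jx}$, $j\le d$, and define

$$\kappa_d=\binom d2+\sum_{j\le d}m_j,\qquad \Omega_d(X)=\max_{\substack{J\subset\{1,\dots,2d+1\}\\|J|=d}}\big|\det(H_{lj}X^l)_{l\in J,\,j\le d}\big|.$$

At the end $d$ of each block, with scale $T$, we prove two assertions by induction.

1. If $0<X\lesssim1/T$, then $\Omega_d(X)\gtrsim X^{\kappa_d}\prod_{j\le d}T_j^{j-1}$.
2. Uniformly for $\phi\in V_d$, each Taylor coefficient of $\phi(x/T)$ is bounded by a constant times the largest absolute coefficient of degree at most $2d+1$.

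Start with $V_0=\{0\}$ and $\Omega_0=1$. Let the next block end at $d'$ and have scale $T'\gg T$.

Choose a basis of $\{\phi(x/T'):\phi\in V_d\}$ whose coefficients form the identity matrix on a row set attaining $\Omega_d(1/T')$. By Cramer's rule, all its coefficients of degree at most $2d+1$ are bounded. By assertion 2 and $T/T'\to0$, every higher coefficient tends to zero. The basis thus converges coefficientwise to independent polynomials of degree at most $2d+1$.

Append the functions $x^{m_j}e^{t_jx/T'}$, $d<j\le d'$. By Lemma 3.2, their limits are independent on rows $2d+2,\dots,2d'+1$. All $d'$ limits are therefore independent on rows up to $2d'+1$. This proves assertion 2 for $d'$.

The Wronskian of the enlarged basis is $\exp(x\sum_{j\le d'}t_j/T')$ times a polynomial of degree at most $\sum_{j\le d'}m_j$. This form passes to the limit. Let $l_1<\dots<l_{d'}\le2d'+1$ be the orders of vanishing at zero in the limit space. Its Wronskian vanishes to order exactly $\sum_il_i-\binom{d'}2$. Hence $\sum_il_i\le\kappa_{d'}$.

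The limiting minor on rows $l_1,\dots,l_{d'}$ is nonzero. Undoing the change of basis and using assertion 1 for $d$, we obtain

$$\big|\det(H_{l_ij}T'^{-l_i})\big|\gtrsim\Omega_d(1/T')\prod_{d<j\le d'}T'^{-m_j}\gtrsim T'^{-\kappa_{d'}}\prod_{j\le d'}T_j^{j-1}.$$

Replacing $1/T'$ by $X\lesssim1/T'$ multiplies this minor by $(XT')^{\sum_il_i}\gtrsim(XT')^{\kappa_{d'}}$. This proves assertion 1 for $d'$. Taking $d=B$ and $X=1$ gives (18).

*Step 7: integration.* Step 4 gives a Jacobian minor on rows $0,\dots,R$. Its size is comparable to $\prod_{l\le R}S_l$, divided by the scales $c_j$ or $T_j$ of its $R+1$ variables. Any $c_j$ among these variables is $\gtrsim\varepsilon$. Both this minor and the one in (18) exceed the cutoff in Step 1, so their bounds hold throughout the cell.

Fix the other $c$ and $t$ variables. By Bézout's theorem, the map to $(M_0,\dots,M_R)$ has a bounded number of nonsingular preimages. The area formula therefore bounds the weighted $(c,t)$-measure of the part of the cell where $D\lesssim\varepsilon$ by a constant times

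$$\prod_j(c_j\vee\varepsilon)^\alpha T_j\ \prod_{l=0}^R\frac\varepsilon{S_l}.\tag{19}$$

For fixed $(c,t)$, the bound on $\sum_jc_ju_j^2$ confines each $u_j$ to an interval of length at most $\varepsilon^{w_j/2+o(1)}$. The condition $M_0^*=O(\varepsilon)$ determines the principal $u_j$, given the others, to within $O(\varepsilon)$. So the $u$-volume is at most

$$\varepsilon^{1+\sum_{j\ \rm extra}w_j/2+o(1)}.\tag{20}$$

Alternatively, solve for the principal and selected $u_j$ together, using $M_0^*$ and the rows in (18). Satellites do not appear in $M_0^*$, so the determinant is $\gtrsim\prod_{j\le B}c_jT_j^{j-1}$. Selected weights are $\gtrsim\varepsilon$, since $c_jT_j^{2j-m_j}\asymp S_{2j}$. This second bound adds

$$\sum_{j\le B}\{w_j/2-(j-1)\sigma_j\}$$

to the exponent in (20).

Multiply (19) by the better of the two bounds. The principal component has $w_j=1$ and $\sigma_j=1-\psi(1)$. Together with rows $0$ and $1$, and the factor $\varepsilon$ in (20), it contributes exponent $3$. The remaining exponent is (5). Multiplying over groups, and then by the number of cells, proves (c). ∎
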